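# Approximation Thresholds for Meet-in-the-Middle Service Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the meet-in-the-middle $k$-center problem, agents travel from $k$ facilities to intermediate sites under a cost $c$, clients travel to facilities or sites under a cost $w$, and the largest travel cost is minimized. Worrell, Lamperski, and Maillart showed that a greedy algorithm is a 2-approximation for equal metric costs and a 3-approximation for related metric costs. They asked whether 3 can be lowered, whether unrelated metrics can be handled, and whether the number of sites can be limited. We answer all three questions. For metrics with $c\le aw$ and $w\le bc$, where $a,b>0$ are rational and $ab\ge1$, the best polynomial-time ratio without a site budget is exactly
$$\min\{2+a,\ 1+\max\{a,b\},\ \max\{a,1+2b\},\ 2+2b\},$$
unless P = NP. We also develop a two-stage algorithm that respects any budget on the number of sites and is still a 3-approximation for related metric costs. Unless P = NP, this factor is optimal, and unrelated metrics admit no constant ratio. A budget can make the problem strictly harder: for $w=\lambda c$ with rational $\lambda\ge2$, the best ratio is $2+1/\lambda$ without one and $2+2/\lambda$ with one. For equal costs with a budget, we show only that the best ratio lies between 2 and 3.

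## 1 Introduction

A planner who opens only a few facilities can shorten the longest trip by asking agents and clients to meet at intermediate sites, such as bus stops, waste bins, or vaccination outreach posts. Worrell, Lamperski, and Maillart [10] model the joint choice of facilities and sites as the *meet-in-the-middle $k$-center problem*. Their main theorem [10, Theorem 4.1] gives a greedy 2-approximation when agents and clients have the same metric, and a 3-approximation when the two metrics satisfy a mixed triangle inequality. It leaves three matters unresolved.

- **The size of the cost disparity.** The guarantee jumps from 2 to 3 as soon as clients pay slightly more than agents. There is no general guarantee when agents pay more than clients.
- **The number of sites.** Sites are free in the model, and the algorithm may open one for nearly every client.
- **The limits of approximation.** The factor 3 is tight for the greedy algorithm, but a different algorithm might do better.

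As a motivating example, place five clients on a line at $0,\frac12,\frac32,\frac52,3$. Let $k=1$, let agents pay the distance, and let clients pay twice the distance. A facility at $\frac32$ with sites at $\frac12$ and $\frac52$ has cost 1. With the facility at $0$, the best way to serve the last client is through $\frac52$, at cost $\frac52$. We show that this five-point path governs the whole problem without a budget. The greedy algorithm never loses more than it does on such a path, and no polynomial-time algorithm can guarantee to lose less unless P = NP.

### 1.1 Summary of contributions

Call two metrics *$(a,b)$-comparable* if $c\le aw$ and $w\le bc$, and define
$$\rho(a,b):=\min\{2+a,\ 1+\max\{a,b\},\ \max\{a,1+2b\},\ 2+2b\},$$
$$\sigma(a,b):=\min\{2+2a,\ \max\{2+a,3\},\ \max\{1+a,3+b\},\ 2+2b\}.$$

**A two-stage greedy algorithm.** In Section 4 we give one algorithm, which does not need to know $a$ or $b$, with the following ratios (Theorem 4.1):

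- $\rho(a,b)$ for $(a,b)$-comparable metrics without a site budget;
- $\sigma(a,b)$ for $(a,b)$-comparable metrics with any site budget;
- 3 for related metric costs with any site budget.

Since $\rho(1,1)=2$, this contains both parts of the main theorem of [10]. The first guarantee comes from a sharper analysis of the greedy rule of [10]. The other two use a new preliminary stage.

**Matching lower bounds.** In Section 5 we show that, for rational $a$ and $b$, it is NP-hard to beat $\rho(a,b)$, even with any constant multiple of $k$ facilities. With a budget, it is NP-hard to beat $\sigma(a,b)$ whenever
$$b\ge\min\{1+2a,\ \max\{1+a,2\}\}.\tag{1}$$

Table 1 lists the consequences. A regime has *threshold* $\alpha$ if it admits a polynomial-time $\alpha$-approximation but, unless P = NP, no smaller constant ratio.

| Metric costs | Ratio in [10] (no budget) | Threshold, no budget | Threshold, with budget |
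|---|---|---|---|
| $(a,b)$-comparable | 3 if $a\le1$ | $\rho(a,b)$ | at most $\sigma(a,b)$, with equality under (1) |
| $c\le aw$ | 3 if $a\le1$ | $2+a$ | $\min\{2+2a,\max\{2+a,3\}\}$ |
| related | 3 | 3 | 3 |
| $w=\lambda c$, $\lambda\ge2$ | 3 | $2+1/\lambda$ | $2+2/\lambda$ |
| $w=\lambda c$, $1\le\lambda<2$ | 2 if $\lambda=1$, else 3 | $\min\{1+\lambda,2+1/\lambda\}$ | between $1+\lambda$ and 3 |
| unrelated | none | no ratio $2^n$ | no ratio $2^n$ |

*Table 1: Results for $n$ clients and rational parameters. Lower bounds assume P ≠ NP.*

For the costs $w=2c$ used in the experiments of [10], the guarantee improves from 3 to the optimal $5/2$. For every $w=\lambda c$ with $\lambda\ge1$ and no budget, it is at most $(3+\sqrt5)/2<2.62$.

## 2 Problem statement and related work

We define the problem in Subsection 2.1, specify the cost regimes in Subsection 2.2, and discuss earlier work in Subsection 2.3.

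### 2.1 The meet-in-the-middle $k$-center problem with a site budget

An instance consists of a set $V$ of $n$ client locations, agent costs $c$, client costs $w$, and integers $1\le k\le n$ and $p\ge0$. A solution is a set $F\subseteq V$ of $k$ facilities together with a set $M\subseteq V\setminus F$ of at most $p$ sites. Its value is
$$\operatorname{val}(F,M):=\max\Big\{\max_{m\in M}\min_{f\in F}c_{mf},\ \ \max_{i\in V}\min_{j\in F\cup M}w_{ij}\Big\},$$
where an empty maximum is 0. Let OPT be the smallest value of a solution.

When $p\ge n-k$, we say that there is *no budget*. This case is the problem of [10]. Adding a facility, and removing it from $M$ if necessary, never increases the value. We may therefore exhibit solutions with fewer than $k$ facilities.

### 2.2 Travel cost regimes

Throughout, $c$ and $w$ are nonnegative, symmetric, zero on the diagonal, and satisfy the triangle inequality. If nothing more is assumed, we call them *unrelated*.

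**Comparable metric costs.** For $a,b>0$ with $ab\ge1$, the costs are $(a,b)$-comparable if $c_{ij}\le aw_{ij}$ and $w_{ij}\le bc_{ij}$ for all $i,j$. The condition $ab\ge1$ is forced unless all costs vanish. Equal costs form the case $(1,1)$, and $w=\lambda c$ is the case $(1/\lambda,\lambda)$.

**Related metric costs.** Following [10], the costs are related if
$$c_{ij}\le w_{im}+c_{mj}\qquad\text{for all pairwise distinct } i,j,m\in V.\tag{2}$$
If $c\le w$, then (2) holds, even for indices that are not distinct.

### 2.3 Related work

**Meet-in-the-middle location.** To our knowledge, the guarantees in [10] are the only earlier ones for this problem. That paper introduces minimum balancing costs and runs a farthest-first rule on them. Our second stage is this rule with shifted costs.

**The $k$-center problem and its variations.** Farthest-first traversal is due to Gonzalez [5]. Its ratio of 2 for metric $k$-center is optimal by a result of Hsu and Nemhauser [7], which already covers the lower bound for equal costs. Choosing separated clients and opening a service point near each is the $k$-supplier technique of Hochbaum and Shmoys [6]. Chakrabarty, Goyal, and Krishnaswamy [1] cluster the representatives of an earlier clustering to handle separate budgets in non-uniform $k$-center. Our first stage draws on both ideas, although in neither problem must one kind of center be supplied by another.

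**Hardness of approximation.** Huang, Klimenko, and Raichel [8] show that $k$-center with neighborhoods, in which it suffices to reach one point of each object, admits no bounded ratio unless P = NP. Unrelated metrics behave similarly. Chuzhoy et al. [2] prove hardness for asymmetric $k$-center by stacking covering instances in layers. Lemma 5.1 is a two-level version of their construction, which we do not claim as new and prove only to have the exact form we need. Our contribution is to realize such layers with two symmetric metrics at the exact ratios above.

## 3 First principles

Fix an optimal solution $(F^*,M^*)$ and write $r:=\mathrm{OPT}$. For each $i\in V$, choose $m_i\in F^*\cup M^*$ and $f_i\in F^*$ with
$$w_{im_i}\le r,\qquad c_{m_if_i}\le r.\tag{3}$$
If $m_i\in F^*$, take $f_i=m_i$. Two clients $s,t$ lie in the same *optimal cluster* if $f_s=f_t$. The optimal clusters partition $V$ into at most $k$ classes.

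### 3.1 Five meeting points

Suppose that a facility is built at $t$ and must serve a client $s$ of the same optimal cluster. There are five natural places to meet.

**Lemma 3.1.** *Let the costs be $(a,b)$-comparable, and let $f_s=f_t=f$. Then the following bounds hold.*

| meeting point $m$ | $t$ | $m_t$ | $f$ | $m_s$ | $s$ |
|---|---|---|---|---|---|
| $c_{mt}\le r\,\times$ | $0$ | $a$ | $1+a$ | $2+a$ | $2+2a$ |
| $w_{sm}\le r\,\times$ | $2+2b$ | $1+2b$ | $1+b$ | $1$ | $0$ |

*The last two columns require only $c\le aw$.*

*Proof.* Consider the sequence $t,m_t,f,m_s,s$. By (3), its first and last steps have $w\le r$, and hence $c\le ar$. Its two middle steps have $c\le r$, and hence $w\le br$. Apply the triangle inequality for $c$ to the steps before $m$, and for $w$ to the steps after $m$. □

Take the larger entry of each column, and then the smallest of the five results. This number is $\rho(a,b)$, because $2+2a\ge2+a$.

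### 3.2 Farthest-first selection

Let $D$ be a nonnegative function on ordered pairs of a finite set $S$. *Farthest-first selection* starts with an arbitrary point of $S$. It then repeatedly adds an unselected point $s$ that maximizes $\min_f D(s,f)$, where $f$ ranges over the selected points. The next lemma is the argument of [5] and [10]. It does not require $D$ to be a metric.

**Lemma 3.2.** *Suppose that $S$ splits into at most $q\le|S|$ classes, and that $D(s,t)\le\Delta$ whenever $s\ne t$ lie in the same class. If $F$ consists of the first $q$ selected points, then $\min_{f\in F}D(s,f)\le\Delta$ for every $s\in S\setminus F$.*

*Proof.* List $F$ in order of selection, followed by $s$. Two of these $q+1$ points share a class. Call them $t'$ and $t$, with $t'$ earlier, and let $F'$ be the set of points listed before $t$. Either $t=s$, or $t$ was selected while $s$ was available. Hence
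$$\min_{f\in F}D(s,f)\le\min_{f\in F'}D(s,f)\le\min_{f\in F'}D(t,f)\le D(t,t')\le\Delta.\qquad□$$

Order all of $V$ as $s_1,\dots,s_n$ by farthest-first selection under $w$, and put
$$S_\ell:=\{s_1,\dots,s_\ell\},\qquad R_\ell:=\max_{i\in V}\min_{s\in S_\ell}w_{is},\qquad L:=\min\{n,k+p\}.$$
The sequence $R_\ell$ is nonincreasing, and $R_n=0$. For $\ell\ge2$, any two points of $S_\ell$ are at $w$-distance at least $R_{\ell-1}$.

**Lemma 3.3.** *We have $R_L\le2r$. If $w\le bc$, then also $R_k\le(2+2b)r$.*

*Proof.* Group the clients by $m_i$. This gives at most $L$ classes, each of $w$-diameter at most $2r$, so Lemma 3.2 yields the first claim. If $w\le bc$, then $w_{if_i}\le(1+b)r$ for all $i$. Each optimal cluster then has $w$-diameter at most $(2+2b)r$, and Lemma 3.2 yields the second claim. □

## 4 A two-stage greedy algorithm

The first stage selects the representatives $S_\ell$. The second stage builds facilities at $k$ of them and gives each of the others one site. That site must also serve clients up to $R_\ell$ away from the representative, so we use the *shifted balancing costs*
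$$d^\ell_{st}:=\min_{m\in V}\max\{c_{mt},\ w_{sm}+R_\ell\},\qquad s,t\in S_\ell.$$
For $\ell=n$, these are the minimum balancing costs of [10].

> **Algorithm 1** Two-stage greedy algorithm
>
> **Input:** Costs $c$ and $w$, and integers $k$ and $p$
>
> 1. Order $V$ by farthest-first selection under $w$.
> 2. For each $\ell=k,\dots,L$:
>    - (a) Let $F_\ell$ be the first $k$ points of a farthest-first selection on $S_\ell$ under $d^\ell$. Set $M_\ell\leftarrow\emptyset$.
>    - (b) For each $s\in S_\ell\setminus F_\ell$, choose $f\in F_\ell$ and $m\in V$ that minimize $\max\{c_{mf},w_{sm}+R_\ell\}$. Add $m$ to $M_\ell$ unless $m\in F_\ell$.
> 3. Return a pair $(F_\ell,M_\ell)$ of smallest value.

Every candidate is feasible, since $|F_\ell|=k$ and $|M_\ell|\le\ell-k\le p$.

**Computational complexity.** An iteration needs $d^\ell_{sf}$ only for $f\in F_\ell$, so it takes $O(kn^2)$ operations. There are at most $n$ iterations. Without a budget, the single iteration $\ell=n$ suffices for part (i) below.

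**Approximation guarantees.** The following theorem is our main algorithmic result.

**Theorem 4.1.** *Algorithm 1 returns a solution of value at most*

1. *(i) $\rho(a,b)\cdot\mathrm{OPT}$, if the costs are $(a,b)$-comparable and there is no budget;*
2. *(ii) $\sigma(a,b)\cdot\mathrm{OPT}$, if the costs are $(a,b)$-comparable and $p$ is arbitrary;*
3. *(iii) $3\cdot\mathrm{OPT}$, if the costs are related and $p$ is arbitrary.*

*If only $c\le aw$ is assumed, then (i) and (ii) hold with the ratios $2+a$ and $\min\{2+2a,\max\{2+a,3\}\}$, respectively.*

We first bound the value of a single candidate.

**Lemma 4.1.** *Let $k\le\ell\le L$ and $\Delta\ge R_\ell$. If $d^\ell_{st}\le\Delta$ for all distinct $s,t\in S_\ell$ in the same optimal cluster, then $\operatorname{val}(F_\ell,M_\ell)\le\Delta$. Moreover, $\operatorname{val}(F_k,M_k)=R_k$.*

*Proof.* By Lemma 3.2, the pair $(f,m)$ chosen for $s$ in Step 2(b) satisfies $c_{mf}\le\Delta$ and $w_{sm}+R_\ell\le\Delta$. The first inequality bounds all agent costs.

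Now take a client $i$ and a point $s\in S_\ell$ with $w_{is}\le R_\ell$. If $s\in F_\ell$, then $i$ pays at most $R_\ell\le\Delta$. Otherwise the point $m$ chosen for $s$ lies in $F_\ell\cup M_\ell$, and $w_{im}\le R_\ell+w_{sm}\le\Delta$.

The last claim holds because $F_k=S_k$ and $M_k=\emptyset$. □

*Proof of Theorem 4.1.* For each claimed bound, it suffices to find one iteration that achieves it.

**Part (i).** Here $L=n$ and $R_n=0$. Lemma 3.1 gives $d^n_{st}\le\rho(a,b)r$ within every optimal cluster, and Lemma 4.1 applies.

**Part (ii).** By Lemma 3.3, $R_L\le2r$. The last three columns of Lemma 3.1 therefore show that, within every optimal cluster,
$$d^L_{st}\le r\cdot\min\big\{\max\{1+a,3+b\},\ \max\{2+a,3\},\ 2+2a\big\}.$$
The right side is at least $2r\ge R_L$, so by Lemma 4.1 it bounds $\operatorname{val}(F_L,M_L)$. The remaining term of $\sigma$ comes from $\operatorname{val}(F_k,M_k)=R_k\le(2+2b)r$.

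Using only the last two columns of Lemma 3.1 in these two arguments proves the claims for $c\le aw$.

**Part (iii).** Let $\ell$ be the smallest index in $\{k,\dots,L\}$ with $R_\ell\le2r$. It exists by Lemma 3.3. If $\ell=k$, then $\operatorname{val}(F_k,M_k)\le2r$, and we are done.

Otherwise $R_{\ell-1}>2r$. Let $s\ne t$ be points of $S_\ell$ in the same optimal cluster. Since $w_{st}>2r$, we have $m_s\ne m_t$. Also, $c_{m_tm_s}\le2r$ by (3). We claim that $c_{tm_s}\le3r$. This is immediate if $t\in\{m_s,m_t\}$. If not, then $t,m_s,m_t$ are pairwise distinct, and (2) gives
$$c_{tm_s}\le w_{tm_t}+c_{m_tm_s}\le3r.$$
Thus $d^\ell_{st}\le\max\{c_{m_st},\,w_{sm_s}+R_\ell\}\le3r$, and Lemma 4.1 completes the proof. □

## 5 Hardness of approximation

We now show that the guarantees of Section 4 cannot be improved without a budget, or with a budget under condition (1).

**Theorem 5.1.** *Fix rationals $a,b>0$ with $ab\ge1$. Each of the following is NP-hard for $(a,b)$-comparable costs.*

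1. *(i) Without a budget, and for any fixed integer $\gamma\ge1$: distinguishing instances with $\mathrm{OPT}\le1$ from instances in which every solution with at most $\gamma k$ facilities has value at least $\rho(a,b)$.*
2. *(ii) With a budget: distinguishing instances with $\mathrm{OPT}\le1$ from instances with $\mathrm{OPT}\ge\min\{2+2a,\ 3,\ 1+b\}$.*

Subsection 5.1 collects the ingredients. Subsections 5.2 and 5.3 prove the two parts, and Subsection 5.4 derives Table 1.

### 5.1 Covering problems and edge costs

We use two published results. Both are proved by polynomial-time reductions from 3SAT, so we can apply them to the same formula and obtain either two yes-instances or two no-instances.

**Fact A** (Feige [4], with the parameters of Trevisan [9]). *For every constant $g\ge1$ there is a constant $B$ for which the following is NP-hard. Given an integer $\kappa\ge1$ and a family $\mathcal T$ of sets of size at most $B$ with union $U$, distinguish the case in which at most $\kappa$ sets cover $U$ from the case in which every cover has more than $g\kappa$ sets.*

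We assume that $\kappa\le|\mathcal T|$ and $|U|\le B\kappa$, since other instances are decided immediately.

**Fact B** (Dinur, Guruswami, Khot, and Regev [3]). *For every $\varepsilon>0$ there is a constant $d$ for which the following is NP-hard. Given an unweighted $d$-uniform hypergraph on $N$ vertices, distinguish the case in which some vertex cover has size at most $\varepsilon N$ from the case in which every vertex cover has size at least $(1-\varepsilon)N$.*

A *layered graph* $G$ has four layers $\{o\},X,Y,Z$, with edges only between consecutive layers. A neighbor of $v$ in the preceding layer is a *parent* of $v$. We require every vertex other than $o$ to have a parent. A set $Q\subseteq\{o\}\cup X\cup Y$ is a *cover* of $G$ if it contains a parent of every vertex other than $o$. We also require $o\in Q$. A set of vertices *reaches* $z\in Z$ if it contains $z$, a parent of $z$, or a parent of a parent of $z$.

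**Lemma 5.1.** *For every fixed integer $\gamma\ge1$, it is NP-hard, given a layered graph $G$ and an integer $K\ge1$, to distinguish the following cases.*

- ***Yes:*** *$G$ has a cover of size at most $K$.*
- ***No:*** *no set of at most $\gamma K$ vertices reaches every vertex of $Z$.*

*Proof.* See Appendix A.1. □

Gluing several copies of $G$ at $o$, and multiplying $K$ by the number of copies, preserves both cases. We can therefore make $K$ exceed any given polynomially bounded number. We can also assume that $K\le|Z|$, since $Z$ reaches itself.

**Edge costs.** Both reductions build a connected graph on $V$ with two kinds of edges:

- an *agent edge* has $c$-length $1$ and $w$-length $b$;
- a *client edge* has $c$-length $a$ and $w$-length $1$.

The costs $c$ and $w$ are the corresponding shortest-path metrics. Since $ab\ge1$, the two lengths of every edge satisfy $c\le aw$ and $w\le bc$. These inequalities pass to shortest paths, so the costs are $(a,b)$-comparable.

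### 5.2 The problem without a budget

*Proof of Theorem 5.1(i).* Take $(G,K)$ from Lemma 5.1 and set $k=K$. The set $V$ consists of the vertices of $G$, together with a *connector* $[u,v]$ whenever $u$ is a parent of $v$. Define
$$A_u:=\{u\}\cup\{[u,v]:u\text{ is a parent of }v\},\qquad W_v:=\{v\}\cup\{[u,v]:u\text{ is a parent of }v\}.$$
Join each connector $[u,v]$ to $u$ by an agent edge, and make each $W_v$ a clique of client edges. There are no other edges. The construction has the following properties.

- The sets $A_u$ partition $V$, and every agent edge lies within one of them.
- The sets $W_v$ partition $V$, and every client edge lies within one of them.
- $A_u$ meets $W_v$ only if $u=v$ or $u$ is a parent of $v$.
- No agent edge is incident to a vertex of $Z$.

**Yes case.** Build facilities at a cover $Q$ of size at most $K$. For each vertex $v\ne o$ of $G$, choose a parent $u\in Q$ and open the site $[u,v]$. This site is within $c$-distance 1 of a facility and within $w$-distance 1 of all of $W_v$. Since $W_o=\{o\}$ and $o\in Q$, we have $\mathrm{OPT}\le1$.

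**No case.** Suppose that $|F|\le\gamma K$ and $\operatorname{val}(F,M)<\rho:=\rho(a,b)$. Fix $z\in Z$. There are $f\in F$ and $j\in F\cup M$ with $c_{fj}<\rho$ and $w_{jz}<\rho$. Follow a $c$-shortest path from $f$ to $j$, and then a $w$-shortest path from $j$ to $z$.

This walk cannot contain four edges, consecutive or not, in the order *client, agent, agent, client*. Indeed, suppose that it does, and that $0,1,2,3$, or $4$ of them lie on the first path. Then the pair $(c_{fj},w_{jz})$ is, respectively, at least
$$(0,2+2b),\quad(a,1+2b),\quad(1+a,1+b),\quad(2+a,1),\quad(2+2a,0)$$
in each coordinate. Each of these pairs has a coordinate that is at least $\rho$, a contradiction.

Let $u$ be the vertex with $f\in A_u$. We claim that $\{u\}$ reaches $z$. If the walk has no edges, then $u=z$. Otherwise its last edge is a client edge, and at most one agent edge lies between its first and last client edges. Let $W_v$ contain the first client edge. Until that edge the walk stays in $A_u$, so $u=v$ or $u$ is a parent of $v$. There are two cases.

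*Case 1.* No agent edge lies between the first and last client edges. Then $v=z$.

*Case 2.* Exactly one does. This edge leads from $W_v$ into $W_z$. Every agent edge that meets $W_z$ joins a connector $[y,z]$ to the point $y\in W_y$. Hence $v=y$ is a parent of $z$.

The claim holds in both cases. The set $\{u:A_u\cap F\ne\emptyset\}$ therefore reaches all of $Z$. It has at most $\gamma K$ vertices, which is a contradiction. □

### 5.3 The problem with a budget

The second reduction places a copy of a layered graph at each element of a set cover instance. A copy with a nearby facility may be served cheaply. Every other copy needs so many sites that the budget is exceeded.

*Proof of Theorem 5.1(ii).* Apply Fact A with $g=3$ to obtain $B$ and $(U,\mathcal T,\kappa)$. From the same formula, apply Lemma 5.1 with $\gamma=B+3$ to obtain $(G,K)$ with $K\ge|\mathcal T|$. Let $P:=\{o\}\cup X\cup Y$. The set $V$ contains

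- a hub $h$;
- two points $f_T$ and $f'_T$ for each $T\in\mathcal T$;
- for each $u\in U$, a *block* $V_u$. It consists of *terminals* $(u,z)$ for $z\in Z$, and *ports* $(u,T,q)$ for $T\ni u$ and $q\in P$.

The *image* of a terminal or port is its last coordinate. Client edges join $f_T$ to $f'_T$, and join any two points of one block whose images are equal or adjacent in $G$. Agent edges join $h$ to every $f'_T$, and join $f_T$ to every port of the form $(u,T,q)$. Set
$$k=\kappa+1,\qquad p=|\mathcal T|+K|U|.$$

**Yes case.** Let $\mathcal T^*$ be a set cover of size at most $\kappa$, and let $Q$ be a cover of $G$ of size at most $K$. Build facilities at $h$ and at $f_T$ for $T\in\mathcal T^*$. For each $u$, choose $T_u\in\mathcal T^*$ containing $u$. Open sites at all points $f'_T$ and at all ports $(u,T_u,q)$ with $q\in Q$.

There are at most $p$ sites, and each is joined to a facility by an agent edge. Every point is a facility, is a site, or is joined to a site by a client edge. Hence $\mathrm{OPT}\le1$.

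**No case.** Suppose that a feasible solution has value less than $\min\{2+2a,3,1+b\}$. Call the points of $F\cup M$ *open*, and call $u\in U$ *direct* if some terminal of $V_u$ is open.

*Step 1: more than $\kappa$ elements are not direct.* Label each facility other than $h$ with a set of $\mathcal T$. The points $f_T$ and $f'_T$ and the ports $(u,T,q)$ receive the label $T$. A terminal $(u,z)$ receives any set containing $u$. We show that the labels cover every direct element.

Let $(u,z)$ be open. Take a path to it from a facility $\varphi$, of $c$-length less than $\min\{2+2a,3\}$. If the path has no agent edge, then $\varphi\in V_u$, so the label of $\varphi$ contains $u$.

Otherwise, the last agent edge of the path leads from some $f_T$ with $u\in T$ to a port of $V_u$, and at least one client edge follows it. The part of the path from $\varphi$ to $f_T$ thus has $c$-length less than both $1+a$ and $2$. Either this part has no agent edge, so that $\varphi\in\{f_T,f'_T\}$, or it is a single agent edge, so that $\varphi$ is a port $(u',T,q)$. In both cases the label of $\varphi$ is $T$.

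The direct elements are therefore covered by at most $k\le2\kappa$ sets. Every cover of $U$ has more than $3\kappa$ sets, so more than $\kappa$ elements are not direct.

*Step 2: if $u$ is not direct, then $V_u$ has more than $\gamma K$ open points.* Each terminal $(u,z)$ has a path to an open point of $w$-length less than $\min\{3,1+b\}$. This path is nonempty, and it begins with a client edge because terminals have no agent edges. It therefore contains no agent edge and at most two client edges.

The path thus ends at an open port of $V_u$ whose image is within distance 2 of $z$ in $G$. A vertex of $P$ with this property is a parent of $z$ or a parent of a parent of $z$. So the images of the open ports of $V_u$ reach all of $Z$, and there are more than $\gamma K$ of them.

The two steps give more than $(B+3)\kappa K$ open points. However,
$$k+p\le2\kappa+K+B\kappa K\le(B+3)\kappa K,$$
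which is a contradiction. □

### 5.4 The resulting thresholds

**Corollary 5.1.** *The thresholds and bounds in the last two columns of Table 1 hold, with the lower bounds assuming P ≠ NP.*

*Proof.* All upper bounds come from Theorem 4.1. Instances without a budget are a special case of instances with one, so Theorem 5.1(i) applies to both columns.

**Comparable costs.** Without a budget, Theorem 5.1(i) gives the threshold $\rho(a,b)$. For the budgeted problem, put $\tau:=\min\{2+2a,\max\{2+a,3\}\}$. Condition (1) says that $\tau\le1+b$, and it implies that $\sigma(a,b)=\tau$. If $a\le1$, then $\tau=\min\{2+2a,3,1+b\}$, and Theorem 5.1(ii) applies. If $a\ge1$, then $\tau=2+a=\rho(a,b)$, and Theorem 5.1(i) applies.

**Costs with $c\le aw$.** Take $b=\max\{1/a,1+a,2\}$. Then (1) holds, $\rho(a,b)=2+a$, and $\sigma(a,b)=\tau$.

**Related costs.** Costs that are $(1,2)$-comparable are related, and $\rho(1,2)=3$.

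**Proportional costs.** Substitute $(a,b)=(1/\lambda,\lambda)$. Condition (1) holds for $\lambda\ge2$. For $1\le\lambda<2$, Theorem 5.1(ii) gives the lower bound $1+\lambda$, and $\sigma(1/\lambda,\lambda)=3$.

**Unrelated costs.** The graph in Subsection 5.2 does not depend on $a$ or $b$, and the analysis holds for all their values. Take $a=b=2^n$. The costs have polynomial encoding length, and $\rho(a,b)=1+2^n$. □

## 6 Discussion

Without a site budget, the approximability of the problem for comparable metrics is determined by five meeting points on a single path. This answers the three approximation questions in [10]. Unless P = NP, the ratio 3 cannot be lowered over the whole related regime, although it can be whenever $c\le w\le bc$ with $b<2$, or $c\le aw$ with $a<1$. Under the same assumption, unrelated metrics admit no constant ratio. Finally, a site budget costs nothing in the worst case over related metrics, but it raises the threshold for $w=\lambda c$ with $\lambda\ge2$.

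Two directions remain open.

**Budgets with similar costs.** We have not determined the budgeted threshold in general when (1) fails. In particular, for equal costs we do not know whether the ratio 2 survives a budget. The reduction in Subsection 5.3 cannot decide this, because a site at $f_T$ serves entire blocks of terminals at cost $1+b=2$.

**Geometric costs.** Our hard instances are shortest-path metrics of general graphs. Smaller ratios may be attainable for Euclidean costs or planar road networks.

## A Omitted proofs

### A.1 Proof of Lemma 5.1

As in [2], the elements of one covering instance serve as the sets of the next.

*Proof of Lemma 5.1.* Apply Fact A with $g=3\gamma+1$ to obtain $B$ and $(U,\mathcal T,\kappa)$. From the same formula, apply Fact B with $\varepsilon=1/B$ to obtain a hypergraph with vertex set $[N]$ and edge set $E$. Define
$$X=\mathcal T\times[N],\qquad Y=U\times[N],\qquad Z=U\times E,\qquad K=3\kappa N.$$
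The root $o$ is a parent of every vertex of $X$. The vertex $(T,i)$ is a parent of $(u,i)$ when $u\in T$, and $(u,i)$ is a parent of $(u,e)$ when $i\in e$. Since $|U|\le B\kappa$, we have $\varepsilon N|U|\le\kappa N$.

**Yes case.** Let $\mathcal T^*$ be a set cover of size at most $\kappa$, and let $C$ be a vertex cover of size at most $\varepsilon N$. Then $\{o\}\cup(\mathcal T^*\times[N])\cup(U\times C)$ is a cover of $G$. Its size is at most $1+2\kappa N\le K$.

**No case.** Let $Q$ reach all of $Z$. Delete $o$ from $Q$, and replace each vertex of $Q\cap Z$ by one of its parents. The resulting set is no larger and still reaches all of $Z$, so we may assume that $Q\subseteq X\cup Y$.

Let $Y'$ consist of the vertices of $Y$ that lie in $Q$ or have a parent in $Q$. For each $u\in U$, the set $\{i:(u,i)\in Y'\}$ is a vertex cover of the hypergraph. Hence
$$|Y\setminus Y'|\le\varepsilon N|U|\le\kappa N.$$

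Replace each vertex of $Q\cap Y$ by one of its parents, and add one parent of each vertex of $Y\setminus Y'$. This gives at most $|Q|+\kappa N$ vertices of $X$, among which every vertex of $Y$ has a parent. For each $i\in[N]$, those with second coordinate $i$ form a set cover of $U$, so there are more than $g\kappa$ of them. Therefore $|Q|+\kappa N>g\kappa N$, that is, $|Q|>3\gamma\kappa N=\gamma K$. □
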